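\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\ot}{\otimes}
\title{Fewer than 47 Additions per Recursive Step for Rank-23 $3\times3$\\
Matrix Multiplication, Amortized over Two Fused Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known rank-23 schemes for $3\times3$ matrix multiplication
spend $51$ additions per recursive step in an alternative basis.  We
lower the amortized count by fusing consecutive steps into one kernel.
Two fused steps take $1482$ additions instead of $1632$, or $46.3125$
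per step, and the leading constant drops from about $4.64$ to about
$4.31$.  The algorithm works over every ring, and its basis changes
remain invertible and cost $O(n^2\log n)$.  For $k$ fused steps we give
a closed formula that is within $O(10.33^k)$ of the optimum for the
scheme used.  By letting different recursive calls use different
rank-23 schemes, we multiply $3^k\times3^k$ matrices with $23^k$
products and $23^k+O(19.97^k)$ additions.  Beniamini and Schwartz
already had this leading term, but the second term is smaller than is
possible for the powers of any scheme in the Heule--Kauers--Seidl
database.  We do not improve the count for a single unfused step.
There we prove that $51$ is optimal, over every field and with scalar
multiplications free, on a family containing every rank-23 scheme
reachable from Sidebottom's by flips.  This family also contains a
ring-valid scheme with leg costs $(11,13,13)$, a profile previously
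attained only over $\F_2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Laderman~\cite{Laderman} multiplied $3\times3$ matrices with $23$
products.  Tomar~\cite{Tomar} has recently shown that $23$ is optimal
over $\F_2$, and hence for integer coefficients.  Recursion on such a
scheme has exponent $\omega_0=\log_323$, and the additions determine
the constant in front of $n^{\omega_0}$.

\paragraph{One step at a time.}  In ordinary coordinates the record is
$55$ additions~\cite{Sid55,KI}.  In the model of Karstadt and
Schwartz~\cite{KS}, the matrices are converted to other bases at cost
$O(n^2\log n)$, and only the additions inside those bases affect the
constant.  Here Nielsen~\cite{Nielsen} reached $52$, and Stapleton and
Perminov~\cite{SP} reached $51$.  Sidebottom~\cite{Sid51} found three
more classes with $51$, proved each count optimal for its class, and
ruled out $50$ on the Heule--Kauers--Seidl (HKS) database~\cite{HKS}.
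A step with $q$ additions gives the constant $1+q/14$.

\paragraph{Several steps at a time.}  These counts treat the $23$
recursive calls as unrelated, although their operands repeat and
satisfy linear relations.  Beniamini and Schwartz~\cite{BS} convert
into spaces of larger dimension and obtain
$2n^{\omega_0}+o(n^{\omega_0})$ operations, which corresponds to
$q=14$.  Their conversions cost polynomially more than $n^2$.  Their
program for a large fixed size can itself serve as a kernel, however,
so the limit $14$ for very large kernels is a consequence of their
work.  We use two of their devices: a repeated form is computed once,
and a factored linear map is applied one factor at a time across all
levels.  Dumas et al.~\cite{Dumas} report a gain from optimizing two
Strassen--Winograd steps jointly.  Kauers, Moosbauer and
Wood~\cite{KMW} use repeated factors to lower exponents, and they note
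that the decomposition may vary from call to call.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Fused kernels below $51$ per step}
  (Sections~\ref{sec:method} and~\ref{sec:result}).  Over every ring,
  fusing $2$, $3$ or $4$ steps gives at most $46.32$, $42.07$ or
  $38.33$ additions per step, amortized.  The point is to choose bases
  in which all the waste of a $51$-addition program comes first.  The
  cost of $k$ steps is then within $O(10.33^k)$ of the lower bound
  $23^k+3\cdot20^k-4\cdot9^k$ for the same scheme.
\item \textbf{A smaller second-order term} (Section~\ref{sec:below}).
  That lower bound also holds for the $k$-th power of every HKS scheme,
  however it is evaluated.  An adaptive choice among rank-23 schemes
  goes below it for large $k$, with $23^k+O(19.97^k)$ additions and no
  basis change.
\item \textbf{Single-step optimality on a whole family}
  (Section~\ref{sec:family}).  Over any field, no sequence of flips
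  turns Sidebottom's scheme into a $50$-addition scheme, even when
  scalars are free.  One flip gives a ring-valid scheme with legs
  $(11,13,13)$.
\end{enumerate}
Whether some rank-23 scheme has a single step with $50$ additions
remains open.

\section{The cost model}\label{sec:model}

A \emph{scheme} of rank $r$ for $s\times s$ matrices is an identity
\[
\sum_{m=1}^r u_m\ot v_m\ot w_m=\sum_{i,j,l}a_{ij}\ot b_{jl}\ot c_{il}
\]
with nonzero linear forms $u_m,v_m,w_m$.  The product $u_m(A)v_m(B)$
enters $(AB)_{il}$ with the coefficient of $c_{il}$ in $w_m$.  An
integer scheme is valid over every ring.  The three $r\times s^2$
coefficient matrices $U,V,W$ are its \emph{legs}.  The cyclic and
transposition symmetries of matrix multiplication permute the legs
arbitrarily, up to reordering coordinates.  Running one scheme inside
another gives their Kronecker product.

An addition is $\pm x\pm y$, and copies and negations are free.  Our
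lower bounds hold over any field, even if $\lambda x+\mu y$ counts as
one addition and scalings are free.  The \emph{cost} of a leg is the
number of additions needed to compute its forms from a basis of our
choice.  In our upper bounds this basis is unimodular over $\Z$.

By the transposition principle~\cite{KKB}, if an $r\times t$ matrix has
no zero row or column, then its transpose needs exactly $r-t$ more
additions than it does.  Leg costs $a_U,a_V,a_W$ therefore give a
\emph{kernel} with $a_U+a_V+a_W+r-s^2$ additions.

Running $k$ separate steps of $q$ additions each on $3^k\times3^k$
matrices takes $q\sigma_k$ additions, where
\[
\sigma_k=\sum_{i=0}^{k-1}23^i9^{k-1-i}=\frac{23^k-9^k}{14}.
\]
So we say that a kernel of size $3^k$ and rank $23^k$ with $\alpha$
additions has \emph{amortized cost} $q=\alpha/\sigma_k$ per step.  It
yields the same operation count as a single step with $q$ additions
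would.

\begin{proposition}[operation count]\label{prop:count}
Fix $k$ and such a kernel.  For $n$ a power of $3^k$, the
Karstadt--Schwartz recursion multiplies $n\times n$ matrices with
$n^{\omega_0}$ products, $\frac q{14}(n^{\omega_0}-n^2)$ kernel
additions, and $O(n^2\log n)$ additions for conversions.  For every
power $n$ of $3$ the total is
$(1+\frac q{14})n^{\omega_0}+O(n^2\log n)$.
\end{proposition}

\begin{proof}
The kernel additions satisfy $K(n)=23^kK(n/3^k)+\alpha(n/3^k)^2$ and
$K(1)=0$, so $K(n)=\alpha(n^{\omega_0}-n^2)/(23^k-9^k)$.  Each
conversion is a Kronecker power of a fixed square matrix and costs
$O(n^2)$ per factor.  For other powers of $3$, begin with fewer than
$k$ ordinary steps, which cost $O(n^2)$.
\end{proof}

\begin{proposition}[counting floor, as in~\cite{Sid51}]\label{prop:floor}
If the legs have $d_U,d_V,d_W$ pairwise non-proportional forms, then
every kernel for the scheme has at least $r+d_U+d_V+d_W-4s^2$
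additions.
\end{proposition}

\begin{proof}
A leg starts with $s^2$ forms, and each addition creates at most one
more.
\end{proof}

\section{Fusing the legs}\label{sec:method}

\begin{lemma}[telescoping]\label{lem:yates}
For $1\le i\le k$, let $M_i$ be an $r_i\times t_i$ matrix that can be
applied with at most $c(r_i-t_i)$ additions.  Then
$M_1\ot\dots\ot M_k$ can be applied with at most
$c(\prod r_i-\prod t_i)$ additions.
\end{lemma}

\begin{proof}
Apply the factors one axis at a time, as in Yates's
algorithm~\cite{Yates}.  Axis $i$ costs at most
$c\,r_1\cdots r_{i-1}(r_i-t_i)t_{i+1}\cdots t_k$, and the sum
telescopes.
\end{proof}

Consider an integer $23\times9$ leg with $20$ forms up to sign.  We say
that it has a \emph{front of length $h$} if these forms can be listed
in three parts:
\begin{itemize}
\item nine forms making up a unimodular basis;
\item $h$ forms, each a signed sum of three basis forms (the front);
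\item $11-h$ forms, each a signed sum of two earlier forms (the tail).
\end{itemize}
Such a leg costs at most $11+h$.  In a Kronecker product, the waste in
the front is paid while the dimension is still small.

\begin{lemma}[fused leg]\label{lem:fused}
If the legs $L_1,\dots,L_k$ have fronts of lengths $h_1,\dots,h_k$,
then $L_1\ot\dots\ot L_k$ can be computed from a unimodular basis with
\[
20^k+\prod_{i=1}^k(9+h_i)-2\cdot9^k
\]
additions.
\end{lemma}

\begin{proof}
Write $L_i=D_iN_iM_i\Phi_i$.  Here $\Phi_i$ is the basis change.  The
matrix $M_i$ appends the front, going from $9$ to $9+h_i$ values with
$2h_i$ additions.  The matrix $N_i$ appends the tail, going from
$9+h_i$ to $20$ values with $11-h_i$ additions.  Finally $D_i$ only
copies and negates.  Then
\[
\textstyle\bigotimes L_i=(\bigotimes D_i)(\bigotimes N_i)(\bigotimes M_i)(\bigotimes\Phi_i).
\]
The last factor is unimodular and the first is free.  Put
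$P=\prod(9+h_i)$.  By Lemma~\ref{lem:yates}, $\bigotimes M_i$ costs at
most $2(P-9^k)$ and $\bigotimes N_i$ costs at most $20^k-P$.
\end{proof}

\section{The 1482-addition kernel}\label{sec:result}

Let $\mathcal S$ be Sidebottom's integer scheme, whose forms are listed
in Appendix~\ref{app:scheme}.  Each leg has $20$ forms up to sign.
These have coefficients in $\{0,\pm1\}$ and distinct supports, so they
are non-proportional over every field.  We change the bases used
in~\cite{Sid51}.

\begin{lemma}\label{lem:fronts}
The legs $U,V,W$ of $\mathcal S$ have fronts of lengths $1,2,1$.  The
three basis changes take $18$ additions in total.
\end{lemma}

\begin{proof}
Each identity below can be read off Appendix~\ref{app:scheme}.
\[
\begin{array}{l|l|l|l}
 & U & V & W\\\hline
\text{basis} & u_1,u_4,u_5,u_6,u_{10}, & v_1,v_3,v_4,v_{12},v_{13}, & w_4,w_5,w_6,w_9,w_{11},\\
 & u_{11},u_{18},u_{19},u_{20} & v_{14},v_{15},v_{16},v_{23} & w_{12},w_{14},w_{15},w_{16}\\\hline
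\text{front} & u_9=u_1+u_5-u_6 & v_5=v_3-v_4+v_{15} & w_{20}=w_{14}-w_{15}-w_4\\
 & & v_{10}=v_{12}-v_1-v_{15} & \\\hline
\text{tail} & u_{12}=u_1-u_4 & v_7=v_3-v_1 & w_{10}=w_{15}+w_6\\
 & u_2=u_5-u_{19} & v_2=v_3+v_{23} & w_{18}=w_{11}-w_5\\
 & u_3=u_6-u_{19} & v_9=v_1+v_{16} & w_1=-w_9-w_{12}\\
 & u_{15}=u_{10}+u_{20} & v_{18}=v_{15}-v_{14} & w_2=w_{18}-w_9\\
 & u_{14}=u_{11}-u_{20} & v_{19}=v_2+v_{18} & w_{23}=-w_{14}-w_{16}\\
 & u_{21}=u_{18}-u_2 & v_{20}=v_{14}-v_{23} & w_8=-w_2-w_{23}\\
 & u_{13}=u_1-u_{15} & v_{17}=v_{16}-v_{14} & w_3=w_{15}-w_1\\
 & u_{22}=u_3-u_{15} & v_{21}=v_{13}-v_{15} & w_7=w_1+w_{16}\\
 & u_{23}=u_{14}-u_{21} & v_8=v_2-v_9 & w_{17}=w_{14}-w_{18}\\
 & u_{16}=u_{14}-u_{13} & & w_{19}=w_2+w_3
\end{array}
\]
In each basis, take the single entries first and then the other forms
in increasing order of index.  Each form brings in one new entry, with
coefficient $\pm1$, so the basis is unimodular.  The bases take $5$,
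$7$ and $6$ additions.  For $V$ we use $v_{12}=v_1+b_{10}$ and compute
$b_{11}-b_{21}$ once.
\end{proof}

\begin{theorem}\label{thm:fused}
Let $k=k_U+k_V+k_W\ge1$ with nonnegative integers $k_U,k_V,k_W$.  Some
Kronecker product of $k$ cyclic shifts of $\mathcal S$ has a kernel,
valid over every ring, with
\[
\alpha=23^k+3\cdot20^k-7\cdot9^k+\sum_{L\in\{U,V,W\}}11^{k_L}10^{k-k_L}
\]
additions.  In ordinary coordinates, $\alpha+18k\,9^{k-1}$ additions
suffice.  Every kernel for this scheme, in any bases, has at least
$23^k+3\cdot20^k-4\cdot9^k$ additions.  When the $k_L$ differ by at
most one, $\alpha$ exceeds this bound by $O(10.33^k)$.
\end{theorem}

\begin{proof}
Shift the factors so that leg $L$ receives the front of length $2$ at
$k_L$ levels.  By Lemma~\ref{lem:fused}, leg $L$ costs at most
$20^k+11^{k_L}10^{k-k_L}-2\cdot9^k$.  Summing over the legs and adding
$23^k-9^k$ gives $\alpha$.  The basis changes of each level are applied
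$9^{k-1}$ times, and transposing the one for $W$ does not change its
cost.  Each leg has $20^k$ non-proportional forms, so
Proposition~\ref{prop:floor} gives the lower bound.  For balanced $k_L$
the sum in $\alpha$ is $O(1100^{k/3})$, and $1100^{1/3}<10.33$.
\end{proof}

For $k=1$ this is the known $51$.  For $k=2$ it is
\[
348+348+(338+448)=\mathbf{1482},
\]
and the constant in Proposition~\ref{prop:count} falls from $65/14$ to
$965/224$.  Table~\ref{tab:counts} gives more values.  At $k=3$ the
amortized cost is below $47.42$ even in ordinary coordinates.

\begin{table}[ht]
\centering
\caption{Additions for $k$ steps with balanced $k_L$.  The amortized
cost $q$ is rounded up.}\label{tab:counts}
\smallskip
\begin{tabular}{rrrrrr}
\toprule
$k$ & unfused, $51\sigma_k$ & fused, $\alpha$ & floor & $q$ & fused, with conversions\\
\midrule
1 & 51 & 51 & 47 & 51 & 69\\
2 & 1,632 & 1,482 & 1,405 & 46.32 & 1,806\\
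3 & 41,667 & 34,364 & 33,251 & 42.07 & 38,738\\
4 & 995,520 & 748,014 & 733,597 & 38.33 & 800,502\\
\bottomrule
\end{tabular}
\end{table}

\section{Below the floor}\label{sec:below}

Sidebottom's sweep~\cite[Section~5]{Sid51} shows that every HKS scheme
has $d_U+d_V+d_W\ge60$.  By convexity and Proposition~\ref{prop:floor},
its $k$-th power needs at least $23^k+3\cdot20^k-4\cdot9^k$ additions.
To go lower we use a scheme with one leg of only $19$ forms, and we
turn that leg toward whichever operand is shared least.

\begin{lemma}\label{lem:nineteen}
There is an integer rank-23 scheme $\mathcal S'$ whose legs have at
most $20$, $22$ and $19$ forms up to sign.
\end{lemma}

\begin{proof}
In $\mathcal S$, add $w_5$ to each of $w_2,w_{18},w_{19}$.  Omitting
tensor signs, this adds
\[
(u_2v_2+u_{18}v_{18}+u_{19}v_{19})w_5
=\bigl[a_{10}(b_{00}+b_{22})+(a_{11}+a_{12})(b_{20}-b_{22})\bigr]w_5.
\]
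Products $5$ and $21$ sum to
$[a_{10}(b_{00}-b_{01})+(a_{11}+a_{12})(b_{20}-b_{21})]w_5$.
Replacing them by $-a_{10}(b_{01}+b_{22})w_5$ and
$(a_{11}+a_{12})(b_{22}-b_{21})w_5$ restores the identity.  The three
repetitions in $U$ survive, as do the three in $W$ and the repetition
$v_{10}=v_{11}$.  There is also a new one, $w_{18}+w_5=w_{11}$.
\end{proof}

Split the products of $\mathcal S$ into $15$ \emph{groups}:
\[
E=\{4,7,13\},\qquad F=\{10,11,17\},\qquad G=\{5,6,8,21,22\},
\]
and twelve singletons, called the \emph{core} products.  The numbers of
forms up to sign in $(U,V,W)$ are $(2,3,2)$ for $E$, $(2,2,3)$ for $F$,
and $(4,3,3)$ for $G$.

\begin{theorem}\label{thm:adaptive}
Over every ring, $3^k\times3^k$ matrices can be multiplied in ordinary
coordinates with $23^k$ products and $23^k+O(19.97^k)$ additions.  The
scheme is a depth-$k$ recursion in which each call uses a rank-23
scheme for $3\times3$ matrices.
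\end{theorem}

\begin{proof}
Put $r=\lfloor k/26\rfloor$ and $j=k-r$.  Use $\mathcal S$ on the top
$j$ levels.  The words $\gamma$ of $j$ groups partition the resulting
$23^j$ block products.  In leg $L$, the products of $\gamma$ have
$N_L(\gamma)$ forms up to sign, where $N_L(\gamma)$ is the product of
the counts of its letters.  Sort these three numbers as
$N_1\ge N_2\ge N_3$.  Permute the legs of $\mathcal S'$ so that $19$,
$20$ and $22$ are matched with $N_1$, $N_2$ and $N_3$ respectively.
Use this scheme on the last $r$ levels for all products of $\gamma$.

To evaluate a leg of the whole scheme, first compute its $20^j$ top
forms on blocks of $9^r$ entries.  By Lemma~\ref{lem:yates}, with a
large enough constant $c$, this costs $O(20^j9^r)$.  Then, for each
word and each of its top forms, apply the $r$-th power of the chosen
leg of $\mathcal S'$.  If that leg has $d$ forms, the same lemma bounds
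the cost by $O(d^r)$.  After transposing the third leg, the number of
additions is at most
\[
23^k+O\Bigl(20^j9^r+\sum_\gamma\bigl(N_119^r+N_220^r+N_322^r\bigr)\Bigr).
\]
We have $N_1\le N_U+N_V+N_W$, $N_2\le\sqrt{N_1N_2}$ and
$N_3\le(N_UN_VN_W)^{1/3}$.  Sums of multiplicative quantities over
words factor letter by letter, so
\begin{align*}
\textstyle\sum_\gamma N_1&\le3\cdot20^j,\\
\textstyle\sum_\gamma N_2&\le2\bigl(14+\sqrt6+\sqrt{12}\bigr)^j+\bigl(15+2\sqrt6\bigr)^j\le3\cdot19.92^j,\\
\textstyle\sum_\gamma N_3&\le\bigl(12+2\sqrt[3]{12}+\sqrt[3]{36}\bigr)^j\le19.89^j.
\end{align*}
Since $j=25r+O(1)$, it remains to compare $20^{25}\cdot19$,
$19.92^{25}\cdot20$ and $19.89^{25}\cdot22$ with $19.97^{26}$.  Divided
by $20^{26}$, the first three are at most $0.95$, $0.91$ and $0.96$,
while the last exceeds $0.961$.
\end{proof}

\section{The flip family}\label{sec:family}

We return to a single step.  A \emph{flip}~\cite{KM} takes two products
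with a common factor and rewrites their sum as two other products with
that factor.  Fix a field $K$, and let $T_E,T_F,T_G$ be the sums of the
products of $\mathcal S$ in the groups $E,F,G$.  Let $\mathcal F(K)$ be
the set of schemes consisting of the twelve core products together with
arbitrary decompositions of $T_E,T_F,T_G$ into $3,3,5$ products over
$K$.

\begin{theorem}\label{thm:family}
For every field $K$, the family $\mathcal F(K)$ contains $\mathcal S$
and is closed under flips.  Each of its members needs at least $51$
additions for a single step, in any bases and with scalars free.
\end{theorem}

The proof extends the counting of sum triples
in~\cite[Appendix~B]{Sid51}.  Given a program for a leg $L$, let $S_L$
be the set of its nonzero values up to scalars, the basis included.  We
call these \emph{points}.  The forms of the leg are \emph{targets}, and
the other points are \emph{helpers}.  It suffices to show
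\begin{equation}\label{eq:goal}
|S_U|+|S_V|+|S_W|\ge64,
\end{equation}
because $64-27+14=51$.

A \emph{triple} is a set of three distinct, linearly dependent points.
Each point outside the basis forms a triple with two earlier points.
This gives $|S_L|-9$ independent relations, so the triples span all
linear relations among the points.  We use two consequences.
\begin{enumerate}
\item[(T1)] A point in the span of the other points lies in a triple.
\item[(T2)] Let $\pi$ be a nonzero functional whose kernel is spanned
  by points.  If $j$ points have $\pi\ne0$, then at least $j-1$ triples
  contain such a point.  Each of these triples contains at least two.
\end{enumerate}
For (T2), restrict the relations to those $j$ coordinates.  The
restrictions form a space of dimension $j-1$.

\paragraph{Coordinates for $V$ and $W$.}  These two legs have a common
description.
\[
\begin{array}{c|cccccc|ccc|cccccc}
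 &e_1&e_2&e_3&e_4&e_5&e_6&p&P_1&P_2&x&X&Y&Z&R_1&R_2\\\hline
V&v_{15}&v_{18}&v_{23}&v_{16}&v_9&v_3&v_{10}&v_5{+}v_{21}&v_{21}&v_{12}&v_{17}&v_7&v_8&v_4{-}v_{13}&v_{13}\\
W&w_{15}&w_3&w_9&w_{16}&w_{23}&w_{18}&w_4&w_5&w_6&w_{20}&w_7&w_{17}&w_8&w_{11}&w_{10}
\end{array}
\]
The first nine columns form a basis.  Let $\pi$ be the $p$-coordinate
and let $H=\spn{e_1,\dots,e_6}$.  We write supports in $H$ as digit
strings.  The identities of Lemma~\ref{lem:fronts} give the following,
with all nonzero coefficients equal to $\pm1$.
\begin{itemize}
\item Eleven core forms lie in $H$.  Their supports are
  $1,2,3,4,5,6,12,45,36,123,236$.
\item The twelfth is $x=\pm p+g$, where $g\in H$ has support $145$.
\item $X,Y,Z$ lie in $H$ and have supports $124,456,356$.
\item $R_1=e_6\pm P_1$ and $R_2=e_1+P_2$.
\end{itemize}

\paragraph{Coordinates for $U$.}  We use the basis
$u_4,u_5,u_{11},u_{12},u_{19},u_{20},u_{15},u_3,u_{18}$.  The core
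forms are its last six members and
\begin{gather*}
u_1=u_4+u_{12},\qquad u_2=u_5-u_{19},\qquad u_{14}=u_{11}-u_{20},\\
u_{16}=u_{14}-u_1+u_{15},\qquad u_9=u_1+u_2-u_3,\qquad u_{23}=u_{14}+u_2-u_{18}.
\end{gather*}
With primes marking the leg $W$, we have
\begin{equation}\label{eq:parts}
\begin{aligned}
T_E&=u_4\ot Y\ot X'+u_4\ot R_1\ot p'+(u_{15}-u_{12})\ot R_2\ot p',\\
T_F&=u_{11}\ot X\ot Y'+u_{11}\ot p\ot R_1'+(u_{15}-u_{20})\ot p\ot R_2',\\
T_G&=z_{11}\ot Z\ot Z'+\textstyle\sum_{i,j=1}^2z_{ij}\ot P_i\ot P_j',
\end{aligned}
\end{equation}
where $z_{11}=u_5$, $z_{12}=u_3+u_{19}$, $z_{21}=-u_{18}-u_{19}$ and
$z_{22}=-u_{15}-u_{19}$.

\paragraph{Where the factors lie.}  Let $\Lambda$ be the span of the
$z_{ij}$.  A functional on $\Lambda$ with values $t=(t_{ij})$ gives a
slice of $T_G$ whose rank is
\begin{equation}\label{eq:slice}
\operatorname{rank}t\quad\text{if }t_{11}=0,\qquad
1+\operatorname{rank}t\quad\text{if }t_{11}\ne0.
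\end{equation}
The four-dimensional slice space is therefore not spanned by slices of
rank one, so $T_G$ has rank $5$.  The tensors $T_E$ and $T_F$ have rank
$3$, since each has three independent slices.

In a shortest decomposition, the tensors obtained by omitting one leg
are linearly independent.  So every factor is a contraction of the
decomposed tensor, and the factors of a group span the same spaces as
in~\eqref{eq:parts}.  In $U$ these spaces are
$\spn{u_4,u_{15}-u_{12}}$, $\spn{u_{11},u_{15}-u_{20}}$ and $\Lambda$.
In $V$ and in $W$ they are the \emph{plane} $\spn{X,p}$, the
\emph{solid} $\spn{Y,R_1,R_2}$, and $\Gamma=\spn{Z,P_1,P_2}$, which
meet $H$ in $\spn X$, $\spn Y$ and $\spn Z$.

In each leg, the three spaces meet pairwise in zero and contain no core
form.  Hence flips stay inside a group, which proves closure.  It also
follows that each leg has at least $20$ targets, namely $12+2+2+4$ in
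$U$ and $12+2+3+3$ in $V$ and in $W$.

Consider any three-term decomposition of $T_F$, and write $c=u_{11}$
and $\bar c=u_{15}-u_{20}$.  Its three solid forms are independent.  So
its $U\ot V$ parts are a basis of $\spn{c\ot X,\,c\ot p,\,\bar c\ot p}$.
Every rank-one element of this space has first factor $c$ or second
factor $p$.  Thus $p$ is always a plane form.  If the only other plane
form is $X$, then the solid forms are $Y'$ and a basis of
$\spn{R_1',R_2'}$.  The same holds for $T_E$ with $V$ and $W$
exchanged.

Call the program for $V$ or $W$ \emph{tight} if it has exactly one
helper and the leg has exactly two plane forms.

\begin{lemma}\label{lem:thin}
\textup{(a)} Each of $S_V$ and $S_W$ contains a helper.
\textup{(b)} If a program is tight, its plane forms are $p$ and $X$.
\textup{(c)} If both are tight, then $T_E$ and $T_F$ are decomposed as
in~\eqref{eq:parts}, and $P_1,P_2,P_1',P_2'$ are all forms of $G$.
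\end{lemma}

\begin{proof}
(a) The targets with $\pi\ne0$ are $x$ and some plane forms.  A triple
of targets through $x$ would contain a plane form and a target
$g+\nu X$.  The support of $g+\nu X$ either is $145$ or contains both
$2$ and $5$, and no target in $H$ has such a support.  By (T1), $x$
lies in a triple with a helper.

(b) Otherwise the plane forms are $p$ and $\tilde p=X+\lambda p$ with
$\lambda\ne0$, and $X$ is not a target.  The points $p,\tilde p,x$ are
independent.  By the proof of (a), no line through two of them contains
a further target.  So every triple through one of them contains the
helper $h$.  If $\pi(h)=0$, there is at most one such triple, against
(T2).

Thus $\pi(h)\ne0$, and (T2) requires three triples.  If $h$ were on a
line through two of $p,\tilde p,x$, there would be at most two.  So the
triples are $\{h,p,t_1\}$, $\{h,\tilde p,t_2\}$ and $\{h,x,t_3\}$, with
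targets $t_i\in\ker\pi$.  It follows that $X\in\spn{t_1,t_2}$ and
$g\in\spn{t_1,t_3}$, with all coefficients nonzero.

If $t_1\notin H$, then $t_2\notin H$.  Both then lie in the solid or in
$\Gamma$ and have no $e_2$-coordinate, whereas $X$ has one.  So all
$t_i$ lie in $H$.  The targets in $H$ that involve $e_1$ have supports
$1,12,123$, and those that involve $e_4$ have supports $4,45,456$.  To
produce $X$, the supports of $t_1,t_2$ must be $12$ and $4$ in some
order.  To produce $g$, those of $t_1,t_3$ must be $1$ and $45$.  This
is a contradiction.

(c) Work in either leg.  By (b) for the other leg, the solid forms are
$Y$ and a basis $f,\tilde f$ of $\spn{R_1,R_2}$.  By (T1), $f$ lies in
a triple.  We first show that this triple lies in $\ker\pi$.

If $\pi(h)=0$, then $h=g$, and $\{p,x,g\}$ is the only triple not
contained in $\ker\pi$.  If $\pi(h)\ne0$, then (T2) shows, as in (b),
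that the triples not contained in $\ker\pi$ are $\{h,p,t_1\}$ and
$\{h,x,t_3\}$, with $g\in\spn{t_1,t_3}$.  Were $f$ one of $t_1,t_3$,
both would lie outside $H$, and hence in $\spn{R_1,R_2}+\Gamma$.  That
space has no $e_4$-coordinate and cannot contain $g$.

So the triple is $\{f,s,t\}$, where each of $s,t$ is $g$ or a target in
$\ker\pi$.  It does not contain $\tilde f$, since no third such point
lies in $\spn{R_1,R_2}$.  As $f\notin H$ and $f\notin\Gamma$, we may
take $s\in\Gamma$ and $t\in H\setminus\Gamma$.  Then
\[
t\in\bigl(\spn{R_1,R_2}+\Gamma\bigr)\cap H=\spn{e_1,e_6,Z}.
\]
The list of supports leaves only $t=e_6$ and $t=e_1$.  These give
$(f,s)=(R_1,P_1)$ and $(f,s)=(R_2,P_2)$ respectively.  The same applies
to $\tilde f$, so both cases occur.  Finally, three independent solid
forms determine the decomposition of their group.
\end{proof}

\begin{lemma}\label{lem:twenty}
Suppose $|S_U|=20$.  Then $P_1$ or $P_1'$ is a form of $G$.  Moreover,
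$G$ has at least four forms in each leg where this happens.
\end{lemma}

\begin{proof}
There is no helper in $S_U$, and $G$ has exactly four $U$-forms, which
are a basis of $\Lambda$.  Among the other targets, those that become
proportional modulo $\Lambda$ form the classes
\begin{equation}\label{eq:classes}
\{u_2,u_3,u_{15},u_{18},u_{19}\},\qquad\{u_1,u_9\},\qquad\{u_{14},u_{23}\}.
\end{equation}
By (T1), $u_9$ lies in a triple.  Outside $\Lambda$, only the targets
$u_3$ and $u_9$ have a $u_3$-coordinate, and $u_3+u_9=u_1+u_2$ is not a
target.  So the triple contains a form of $G$.  By~\eqref{eq:classes},
that form is $u_9-u_1=z_{11}-z_{12}$.  In the same way,
$u_{23}-u_{14}=z_{11}+z_{21}$ is a form of $G$.

The slices dual to the four forms have total rank at most $5$.
By~\eqref{eq:slice}, exactly one has $t_{11}\ne0$, and all four
matrices $t$ have rank one.  The form dual to this slice is annihilated
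by the other three functionals, so it is $z_{11}$.  The fourth form can
then be written $y=z_{22}+\kappa z_{11}-\beta z_{12}-\delta z_{21}$.  Up
to sign, the slices dual to $z_{11}$, $z_{11}-z_{12}$, $z_{11}+z_{21}$
and $y$ are
\[
Z\ot Z'+(P_1-P_2)\ot(P_1'+P_2'),\quad
(P_1+\beta P_2)\ot P_2',\quad P_2\ot(P_1'+\delta P_2'),\quad P_2\ot P_2'.
\]
So the $V$-forms of $G$ include $P_2$ and two forms spanning
$\spn{Z,P_1-P_2}$.  If $P_1$ also occurs, there are four.  The same
argument applies to $W$.

By (T1), $y$ lies in a triple.  Its other two members are outside
$\Lambda$ and belong to one class of~\eqref{eq:classes}.  Since $y$ has
a $u_{15}$-coordinate, one of them is $u_{15}$.  Hence $y$ lacks a
$u_3$-coordinate or a $u_{18}$-coordinate.  That is, $\beta=0$ or
$\delta=0$.
\end{proof}

\begin{lemma}\label{lem:base}
If $|S_V|=|S_W|=21$, then $|S_U|\ge22$.
\end{lemma}

\begin{proof}
Both programs are tight, and $G$ has three forms in each of the two
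legs.  By Lemma~\ref{lem:thin}(c), these are $P_1,P_2,Z+Q$ and
$P_1',P_2',Z'+Q'$, with $Q\in\spn{P_1,P_2}$ and $Q'\in\spn{P_1',P_2'}$.
Expand $T_G$ in these two bases.  At most five of the nine coefficients
can be nonzero.  Those at $(Z+Q,Z'+Q')$, $(P_1,P_2')$, $(P_2,P_1')$ and
$(P_2,P_2')$ are nonzero.  Each of $Q\ne0$ and $Q'\ne0$ adds another,
and the coefficient at $(P_1,P_1')$ is nonzero unless both hold.  So
$Q=Q'=0$, and all three groups are decomposed as in~\eqref{eq:parts}.

Project the leg $U$ to its coordinates $(u_{15},u_3,u_{18})$.  Every
target goes to zero or to an axis, and $u_{16},u_9,u_{23}$ go to the
three different axes.  Among $u_4,u_5,u_{11}$, these three targets
involve the pairs $\{u_4,u_{11}\}$, $\{u_4,u_5\}$ and $\{u_5,u_{11}\}$
respectively.  The other targets over the axes involve none of
$u_4,u_5,u_{11}$, and the targets over zero involve at most one.  A
triple of targets through $u_{16}$, $u_9$ or $u_{23}$ would contain a
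second target over the same axis.  Its third member would then involve
the same pair, which is impossible.  By (T1), there is a helper.

Suppose there is only one, $h$.  Then each of $u_{16},u_9,u_{23}$ lies
in a triple with $h$ and a target.  If $h$ projects to zero, then $h$
involves exactly the same pair as each of the three, which is absurd.
If $h$ does not project to zero, then each of the three triples forces
the corresponding coordinate of its projection to be nonzero.  But $h$
is a combination of two targets, so at most two of these coordinates
are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Closure was shown above, so it remains to prove~\eqref{eq:goal}.  We
have $|S_U|\ge20$, and $|S_V|,|S_W|\ge21$ by Lemma~\ref{lem:thin}(a).
If $|S_V|+|S_W|=42$, apply Lemma~\ref{lem:base}.  The only other way
for~\eqref{eq:goal} to fail is $|S_V|+|S_W|=43$ and $|S_U|=20$.  By
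Lemma~\ref{lem:twenty}, $G$ then has a fourth form in $V$ or in $W$.
This accounts for the single extra point, so both programs are tight.
By Lemma~\ref{lem:thin}(c), both $P_1$ and $P_1'$ occur.
Lemma~\ref{lem:twenty} now gives a fourth form in both legs, a
contradiction.
\end{proof}

\begin{proposition}\label{prop:eleven}
One flip of $\mathcal S$ gives an integer scheme whose leg costs are
exactly $(11,13,13)$, attained from unimodular bases.
\end{proposition}

\begin{proof}
Put $\tilde u=u_6-u_5$, and replace products $5$ and $6$ by
$u_5\ot v_5\ot(w_5+w_6)$ and $\tilde u\ot v_5\ot w_6$.  In the program
of Lemma~\ref{lem:fronts}, replace the basis form $u_6$ by $\tilde u$.
Then $u_9=u_1-\tilde u$ and $u_3=u_2+\tilde u$, so $U$ takes $11$
additions.  The leg $V$ is unchanged, and $W$ takes one more addition
for $w_5+w_6$.  By Theorem~\ref{thm:family}, none of the three counts
can be lowered.
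\end{proof}

Sidebottom found these costs over $\F_2$ for the class
\texttt{i12w219c23fg} and asked whether they lift to $\Z$.  By his
census, our scheme reduces mod~$2$ either to that class, which would
answer the question, or to a fifth $51$-class outside the database.  We
have not run the equivalence test.

\section{Verification}\label{sec:verify}

The scheme $\mathcal S$ is checked in Lean in~\cite{Sid51}, and it can
also be checked by expanding Appendix~\ref{app:scheme}.  Our proofs use
no computer search and have not been machine-checked.  We rely on the
sweep of~\cite{Sid51} only for comparisons with the database.  All
results are operation counts, and we have not measured running times.

\section{Open problems}\label{sec:open}

(1)~Is there a single step with $50$ additions?  Its scheme would have
to lie outside $\mathcal F(K)$, and Perminov's collection~\cite{Perminov}
offers many candidates beyond the HKS database.  (2)~The optimum for
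our $9\times9$ scheme lies between $1405$ and $1482$.  What is it?
(3)~How few distinct forms can one leg of a rank-23 scheme have, and how
far can the base $19.97$ in Theorem~\ref{thm:adaptive} be lowered?

\appendix

\section{The base scheme}\label{app:scheme}

This is the program of~\cite[Appendix~A]{Sid51}, expanded into forms.
The numbering of the products is unchanged, and matrix indices start at
$0$.
{\small
\[
\begin{array}{r|l|l|l}
m&u_m&v_m&w_m\\\hline
1&a_{00}+a_{21}&b_{00}-b_{02}-b_{12}&c_{00}-c_{20}-c_{22}\\
2&a_{10}-a_{22}&b_{00}+b_{22}&c_{10}+c_{11}-c_{22}\\
3&a_{00}+a_{20}-a_{22}&b_{00}&c_{20}+c_{21}+c_{22}\\
4&a_{00}&b_{01}+b_{11}&c_{01}-c_{21}\\
5&a_{10}&b_{00}-b_{01}+b_{20}-b_{21}&-c_{11}\\
6&a_{00}+a_{20}&v_5&-c_{21}\\
7&u_4&b_{02}+b_{12}&c_{00}+c_{02}-c_{20}-c_{22}\\
8&u_5&b_{02}+b_{22}&c_{12}+c_{22}\\
9&a_{10}-a_{20}+a_{21}&b_{00}-b_{02}&c_{22}\\
10&a_{01}+a_{21}&b_{10}-b_{11}-b_{20}+b_{21}&c_{00}\\
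11&a_{11}&v_{10}&c_{10}\\
12&a_{21}&b_{00}-b_{02}+b_{10}-b_{12}&c_{20}-c_{00}\\
13&a_{00}-a_{01}-a_{02}&b_{11}&-w_4\\
14&a_{11}-a_{02}&b_{11}-b_{21}+b_{22}&c_{10}+c_{11}+c_{12}-c_{02}\\
15&a_{01}+a_{02}+a_{21}&b_{11}+b_{20}-b_{21}&c_{00}+c_{21}\\
16&a_{01}+a_{11}-a_{00}&b_{12}&c_{02}\\
17&u_{11}&b_{12}-b_{11}+b_{21}-b_{22}&c_{12}-c_{02}\\
18&a_{11}+a_{12}-a_{22}&b_{20}-b_{22}&c_{10}+c_{11}\\
19&a_{22}&b_{00}+b_{20}&c_{10}+c_{11}+c_{20}+c_{21}\\
20&a_{02}&b_{11}-b_{21}&c_{10}+c_{11}+c_{12}-c_{00}-c_{01}-c_{02}\\
21&a_{11}+a_{12}-a_{10}&b_{21}-b_{20}&-w_5\\
22&a_{00}-a_{01}-a_{02}+a_{20}-a_{21}-a_{22}&v_{21}&w_6\\
23&a_{10}-a_{02}-a_{12}&b_{22}&-c_{10}-c_{11}-c_{12}
\end{array}
\]
}

\begin{thebibliography}{99}
\bibitem{BS} G.~Beniamini and O.~Schwartz. Faster matrix multiplication via sparse decomposition. \emph{Proc.\ SPAA}, 2019.
\bibitem{Dumas} J.-G.~Dumas, C.~Pernet, A.~Sedoglavic, J.~Stapleton and P.~Tichavsk\'y. Fast matrix multiplication via recursive $\langle4\times4\times4:48\rangle$ algorithms into practice. arXiv:2609.12027.
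\bibitem{HKS} M.~J.~H.~Heule, M.~Kauers and M.~Seidl. New ways to multiply $3\times3$-matrices. \emph{J.\ Symbolic Comput.} 104, 2021.
\bibitem{KKB} M.~Kaminski, D.~G.~Kirkpatrick and N.~H.~Bshouty. Addition requirements for matrix and transposed matrix products. \emph{J.\ Algorithms} 9, 1988.
\bibitem{KS} E.~Karstadt and O.~Schwartz. Matrix multiplication, a little faster. \emph{J.\ ACM} 67(1), 2020.
\bibitem{KI} S.~Karunaratne and A.~Idamekorala. 55 additions suffice for $3\times3$ matrix multiplication at rank 23. arXiv:2607.28676.
\bibitem{KM} M.~Kauers and J.~Moosbauer. Flip graphs for matrix multiplication. \emph{Proc.\ ISSAC}, 2023.
\bibitem{KMW} M.~Kauers, J.~Moosbauer and I.~Wood. Exploiting the structure in tensor decompositions for matrix multiplication. arXiv:2602.11041.
\bibitem{Laderman} J.~D.~Laderman. A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications. \emph{Bull.\ Amer.\ Math.\ Soc.} 82:126--128, 1976.
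\bibitem{Nielsen} H.~M.~Nielsen. A 52-addition, rank-23 scheme for exact $3\times3$ matrix multiplication. arXiv:2609.06588.
\bibitem{Perminov} A.~I.~Perminov. So many ways to multiply $3\times3$ matrices: a large dataset of rank-23 schemes. arXiv:2611.31155.
\bibitem{Sid55} G.~Sidebottom. A 55-addition rank-23 scheme for $3\times3$ matrix multiplication via exact two-sided minimization. arXiv:2610.27451.
\bibitem{Sid51} G.~Sidebottom. 51 additions per recursive step for rank-23 $3\times3$ matrix multiplication, machine-checked over arbitrary rings. arXiv:2611.12907.
\bibitem{SP} J.~Stapleton and A.~Perminov. A 51-addition alternative-basis kernel for rank-23 $3\times3$ matrix multiplication. arXiv:2609.32388.
\bibitem{Tomar} T.~S.~Tomar. The rank of $3\times3$ matrix multiplication over $\F_2$ is 23. arXiv:2610.11823.
\bibitem{Yates} F.~Yates. \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science, 1937.
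\end{thebibliography}

\end{document}
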